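\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\fP}{f_{\mathcal{P}}}
\newcommand{\fN}{f_{\mathcal{N}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Community Detection Guarantees\\ for Node2Vec Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node2vec represents each node of a network by a vector, and communities are often estimated by clustering these vectors. Davison, Morgan and Ward showed that doing so with $k$-means is weakly consistent in (degree corrected) stochastic block models. Their proof compares the loss with its average uniformly over all embeddings, using generic chaining and concentration of subgraph counts. We give a short, self-contained proof whose only concentration tool is the scalar Bernstein inequality. Negative sampling makes the observed loss strongly convex, so it is enough to control its gradient at a single matrix, and the law of the second-order walk can be computed one step at a time. The argument also removes the embedding dimension from the rate for the gram matrix, and allows arbitrary walk parameters in sparse graphs whose degrees grow faster than $\log n$.
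\end{abstract}

\section{Introduction}

A basic problem in network analysis is to divide the nodes into groups that connect to the rest of the network in similar ways. Methods for this problem are usually tested against the stochastic block model (SBM) of \citet{holland}, in which a hidden label at each node determines the edge probabilities, and against its degree corrected version (DCSBM) \citep{karrer}.

Many such methods first embed the nodes in Euclidean space and then cluster the resulting points. Spectral clustering takes the embedding from eigenvectors, and can be analyzed by matrix perturbation theory \citep{lei}. DeepWalk \citep{perozzi} and node2vec \citep{grover} obtain it by training a logistic model to distinguish pairs of nodes seen along a random walk from pairs drawn as noise. Their embeddings solve a non-convex problem with no closed form, which makes them harder to study.

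\citet{dmw}, whom we cite as DMW, proved that minimizers of the node2vec loss nevertheless recover the communities of a block model. The purpose of this paper is to give an elementary proof of their result.

\subsection{Summary of main results}

For two communities of equal expected size, the result reads as follows.

\begin{theorem}\label{thm:informal}
(Informal) Give each of $n$ nodes one of two labels by a fair coin. Join two nodes with probability $\tilde p>0$ if their labels agree and $\tilde q>0$ otherwise, where $\tilde p\neq\tilde q$. Up to an orthogonal transformation, the two-dimensional node2vec embeddings converge in mean square to two distinct points, one for each label. Hence $k$-means mislabels a vanishing fraction of the nodes.
\end{theorem}

The formal statements are Theorems~\ref{thm:gram}, \ref{thm:embed} and \ref{thm:kmeans}, numbered as in DMW. Two observations account for the simplification.

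\begin{enumerate}[label=\roman*)]
\item \emph{The loss does not need to be averaged.} Positive samples lie on edges, but negative sampling puts weight of order $n^{-2}$ on every pair of nodes. The observed loss is therefore strongly convex in the gram matrix on bounded sets, even when the graph is sparse. After one Taylor expansion at the limiting matrix, the noise enters only through a bilinear form, which a union bound over sign vectors controls. This replaces the successive approximations of the loss in DMW, and with them the chaining argument.

\item \emph{The walk does not need to be expanded into paths.} Both the normalizing constant of a node2vec transition and the update of the law of the walk reduce to a sum over the neighbors of one node. The terms of that sum are independent, so one application of Bernstein's inequality and an induction give the sampling probabilities. This replaces the concentration of rooted subgraph counts, and treats DeepWalk and node2vec together.
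\end{enumerate}

Section~\ref{sec:framework} defines the model and the procedure, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:conclusion} lists some remaining questions. Complete proofs follow in the Appendix. The procedure is unchanged, so we refer to DMW for experiments.

\subsection{Related Works}

The closest work is DMW, which builds on \citet{davisonaustern} and \citet{davison}. Its proof takes the DeepWalk sampling probabilities from the first of these papers. It then uses Vu's polynomial concentration method for general node2vec walks, and Talagrand's generic chaining for uniform convergence of the loss. We know of no other proof of the theorem. \citet{chen} recently obtained a related guarantee for link prediction in dense block models, also by uniform convergence and curvature of the population loss.

Other analyses concern different objects. \citet{levy} and \citet{qiu} identify the minimizer without a rank constraint as an entrywise logarithm, and \citet{zhang} prove exact recovery from a low rank approximation of such a matrix. \citet{kojaku} relate node2vec to the normalized Laplacian, \citet{harker} study the optimization of the DeepWalk objective on block models, and \citet{avena} study the stationary law of the node2vec walk.

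Several of our steps are borrowed. Expanding an empirical loss at its target is standard in $M$-estimation, and \citet{bhaskar} use it for a low rank logistic model. Bounding the noise of a random graph first on sign vectors and then on gram matrices is the method of \citet{guedon}. Where they use Grothendieck's inequality, we need only a Gaussian identity underlying the proof of that inequality by \citet{rietz}; see also \citet{alon}. Our last two steps follow DMW, but we prove the facts they cite. Lemma~\ref{lem:procrustes} adapts computations from the matrix factorization literature \citep{tu,ge}, and the $k$-means argument is that of \citet[Lemma~5.3]{lei}.

\section{Framework}\label{sec:framework}

Let $\mathcal G_n$ be a simple undirected graph on $[n]$ with adjacency matrix $A$. We write $\Pn$ for probability conditional on $\mathcal G_n$.

\subsection{Probabilistic models for community detection}

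The nodes carry i.i.d.\ labels $\lambda_i=(c(i),\theta_i)$. The community $c(i)\in[\kappa]$ has law $\pi$, with every $\pi_a>0$, and the degree parameter $\theta_i$ is independent of $c(i)$. Given the labels, edges appear independently, with
\[
\mathbb P(A_{ij}=1\mid\lambda)=\rho_nW(\lambda_i,\lambda_j),\qquad W(\lambda_i,\lambda_j)=\theta_i\theta_jP_{c(i),c(j)},
\]
where $P$ is symmetric and $\rho_n\le1$. We assume that $\theta_i\in[K^{-1},K]$ and $P_{ab}\in[K^{-1},1]$ for a constant $K$. Positivity of $P$ is also needed in DMW, whose limit involves $\log P_{ab}$. The SBM is the case $\theta_i=1$. The \emph{planted partition} model is the SBM with $\pi$ uniform, $P_{aa}=\tilde p$, and $P_{ab}=\tilde q$ for $a\ne b$.

Let $\mathcal C_a=\{i:c(i)=a\}$. With $\psi$ ranging over permutations of $[\kappa]$, the overall and worst-community errors of an estimate $\hat c$ are
\[
L(\hat c,c)=\min_\psi\frac{|\{i:\hat c(i)\ne\psi(c(i))\}|}{n},\qquad
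\widetilde L(\hat c,c)=\max_a\min_\psi\frac{|\{i\in\mathcal C_a:\hat c(i)\ne\psi(a)\}|}{|\mathcal C_a|}.
\]
Weak consistency means that $L(\hat c,c)\to0$ in probability.

\subsection{Obtaining embeddings from node2vec}

We use the sampling scheme analyzed in DMW. Its hyperparameters are $p,q>0$, $\alpha\in\R$ and integers $k,l\ge1$, all fixed. The walk $X_0,\dots,X_k$ starts from a uniformly chosen directed edge $(X_0,X_1)$ and continues by
\[
\Pn(X_{t+1}=v\mid X_{t-1}=i,\,X_t=j)=\frac{A_{jv}B_{iv}}{Z_{ij}},\qquad Z_{ij}=\sum_vA_{jv}B_{iv}.
\]
Here $B$ is the symmetric matrix with $B_{ii}=p^{-1}$ and $B_{iv}=q^{-1}+(1-q^{-1})A_{iv}$ for $v\ne i$. DeepWalk is the case $p=q=1$.

The positive samples are the pairs $\{X_{t-1},X_t\}$ for $1\le t\le k$. The negative samples pair each of $X_0,\dots,X_k$ with $l$ nodes, drawn independently with probabilities proportional to $\deg(\cdot)^\alpha$. The current node may be included in these draws or excluded from them. Let $w^+_{ij}$ and $w^-_{ij}$ be the $\Pn$-probabilities that $\{i,j\}$ occurs as a positive and as a negative sample. The embedding matrices $U,V\in\R^{n\times d}$, with rows $u_i$ and $v_i$, are chosen to minimize $\Ln(UV^T)$, where
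\begin{equation}\label{eq:loss}
\Ln(M)=\sum_{i\ne j}\big\{w^+_{ij}\,\phi(-M_{ij})+w^-_{ij}\,\phi(M_{ij})\big\},\qquad\phi(x)=\log(1+e^x).
\end{equation}
This is the cross-entropy loss, since the sigmoid $\sigma=\phi'$ satisfies $-\log\sigma(x)=\phi(-x)$ and $-\log(1-\sigma(x))=\phi(x)$. In the \emph{constrained} case we also require $U=V$.

The loss sees only the product $UV^T$. For statements about the vectors themselves we follow DMW in taking the factors to be \emph{balanced}, meaning $U^TU=V^TV$. This is automatic when $U=V$, and any product can be refactored in this way by a singular value decomposition.

\subsection{Using embeddings for community detection}

The $k$-means objective is $\sum_i\|u_i-x_{\hat c(i)}\|_2^2$, taken over centers $x_1,\dots,x_\kappa\in\R^d$ and assignments $\hat c:[n]\to[\kappa]$. We allow any solution whose value is within a fixed factor $1+\epsilon$ of the minimum.

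\section{Results}\label{sec:results}

We work under any one of the following scenarios.
\begin{enumerate}[label=(\roman*)]
\item An SBM with $\rho_n\gg\log(n)/n$, and $p=q=1$.
\item An SBM with $\rho_n=n^{-s}$ for some $0\le s<1$, and arbitrary $p,q$.
\item A DCSBM with $\rho_n\gg\log(n)/n$, and $p=q=\alpha=1$.
\item An SBM, or a DCSBM with $\alpha=1$, where $\log(n)/n\ll\rho_n\ll1$ and $p,q$ are arbitrary.
\end{enumerate}
The first three are those of DMW, who require $s$ to be sufficiently small in (ii). The fourth needs no additional argument. Put $\rho_*=1$ in scenario (ii) with $s=0$, and $\rho_*=0$ otherwise. Our rate is
\[
r_n=\Big(\frac{\log n}{n\rho_n}\Big)^{1/2}+|q-1|\,|\rho_n-\rho_*|.
\]
It tends to zero in every scenario, and its second term vanishes in (i) and (iii). ``With high probability'' means with probability tending to one.

\subsection{Asymptotic distribution of the embeddings}

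The first theorem concerns the gram matrix. We write $\|U\|_\infty$ for the largest absolute entry of $U$, and $\|U\|_{2,\infty}$ for its largest row norm.

\begin{theorem}\label{thm:gram}
In each of the unconstrained and constrained cases there are a matrix $M^*\in\R^{\kappa\times\kappa}$ and a constant $R_0$, determined by $\pi$, $P$, $\rho_*$ and the hyperparameters, with the following property. Let $d\ge\operatorname{rk}(M^*)$, let $R,R'\ge R_0$, and set
\[
\mathcal X=\{U\in\R^{n\times d}:\|U\|_\infty\le R',\ \|U\|_{2,\infty}\le R\}.
\]
With high probability, every minimizer $(U^*,V^*)$ of $\Ln(UV^T)$ over $U,V\in\mathcal X$ (over $U=V\in\mathcal X$ in the constrained case) satisfies
\[
\frac1{n^2}\sum_{i,j\in[n]}\big(\langle u_i^*,v_j^*\rangle-M^*_{c(i),c(j)}\big)^2\le Cr_n.
\]
The constant $C$ depends only on $K$, $R$ and the hyperparameters. With these held fixed, $d$, $\kappa$, $\pi$ and $P$ may vary with $n$.
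\end{theorem}

DMW obtain $O_p\big((\max\{\log n,d\}/(n\rho_n))^{1/2}\big)$ in scenarios (i) and (iii), and $o_p(1)$ in scenario (ii). Both bounds follow from Theorem~\ref{thm:gram}. So does consistency for a growing number of communities, without their condition $\kappa=o(n\rho_n)$. Here, as in DMW, that conclusion presupposes that the bounds on $P$ and on the embedding norms do not deteriorate as $\kappa$ grows. Proposition~\ref{prop:planted} checks this for the planted partition model.

If $q=1$ or $\rho_*=0$, the unconstrained limit is explicit. With $\widetilde P=P\pi$, it is
\begin{equation}\label{eq:explicit}
M^*_{ab}=\log\frac{2kP_{ab}\sum_e\pi_e\widetilde P_e^\alpha}{l(k+1)\big(\widetilde P_a\widetilde P_b^\alpha+\widetilde P_a^\alpha\widetilde P_b\big)}.
\end{equation}
In particular, $p$ and $q$ have no effect on the limit when $\rho_n\to0$.

For the next two theorems we hold $\kappa$, $\pi$ and $P$ fixed, as the corresponding proofs in DMW do, and constants may depend on them.

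\begin{theorem}\label{thm:embed}
In the setting of Theorem~\ref{thm:gram} there are deterministic vectors $\tilde u_1,\dots,\tilde u_\kappa\in\R^d$ such that, with high probability, every balanced pair $U,V\in\R^{n\times d}$ with $UV^T=U^*(V^*)^T$ satisfies
\[
e_n:=\min_{Q\in O(d)}\frac1n\sum_{i=1}^n\|u_i-\tilde u_{c(i)}Q\|_2^2\le
\begin{cases}Cr_n&\text{if }d=\operatorname{rk}(M^*),\\ C(dr_n)^{1/2}&\text{if }d>\operatorname{rk}(M^*).\end{cases}
\]
Moreover, $\tilde u_a=\tilde u_b$ if and only if rows $a$ and $b$ of $M^*$ are equal.
\end{theorem}

\subsection{Guarantees for community detection}

\begin{theorem}\label{thm:kmeans}
Let $u_i$ be any embedding vectors and $\tilde u_a$ any fixed vectors for which $e_n\to0$ in probability and $\delta:=\min_{a\ne b}\|\tilde u_a-\tilde u_b\|_2>0$. With high probability, every $(1+\epsilon)$-approximate $k$-means assignment $\hat c$ satisfies
\[
L(\hat c,c)\le(16+8\epsilon)\,\delta^{-2}e_n,\qquad\widetilde L(\hat c,c)\le\frac{2L(\hat c,c)}{\min_a\pi_a}.
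\]
In particular, both errors are $O_p(\delta^{-2}r_n)$ for the node2vec embeddings when $d=\operatorname{rk}(M^*)$ and the rows of $M^*$ are distinct.
\end{theorem}

The following proposition is not used in the proofs of these theorems. It verifies their hypotheses in the standard example, and with $\kappa=2$ and $\rho_n=1$ it yields Theorem~\ref{thm:informal}.

\begin{proposition}\label{prop:planted}
In the planted partition model with $\kappa\ge2$, the constant $R_0$ is bounded uniformly in $\kappa$. If $\tilde p\ne\tilde q$, the unconstrained $M^*$ has rank $\kappa$, and hence distinct rows. The constrained $M^*$ has distinct rows if $\tilde p>\tilde q$, and is zero otherwise.
\end{proposition}

\section{Conclusion and Future Work}\label{sec:conclusion}

Consistency of node2vec in block models follows from the curvature supplied by its negative samples, together with concentration of sums of independent scalars. Like the results of DMW, ours concern minimizers over a bounded set. The proof uses minimality only to compare the loss with its value at the limiting matrix, and it would be useful to know when stochastic gradient descent comes within $O(r_n)$ of that value. We have also not treated exact recovery, bounded degrees, or the DCSBM with $\alpha\ne1$, where the limit depends on the degree parameters.

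\begin{thebibliography}{99}
\small

\bibitem[Alon and Naor(2006)]{alon}
N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35, 787--803, 2006.

\bibitem[Avena et~al.(2026)]{avena}
L.~Avena, G.~Bet, L.~Schroeder and C.~Stegehuis. node2vec or triangle-biased random walks: stationarity, regularity \& recurrence. arXiv:2604.13681, 2026.

\bibitem[Bhaskar and Javanmard(2015)]{bhaskar}
S.~A. Bhaskar and A.~Javanmard. 1-bit matrix completion under exact low-rank constraint. arXiv:1502.06689, 2015.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chen et~al.(2026)]{chen}
Y.~Chen, Z.~Wang and Y.~He. From link prediction to linear community detection: a finite-sample guarantee for graph pretraining. arXiv:2611.15778, 2026.

\bibitem[Davison(2022)]{davison}
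A.~Davison. Asymptotics of $\ell_2$ regularized network embeddings. \emph{NeurIPS} 35, 2022.

\bibitem[Davison and Austern(2023)]{davisonaustern}
A.~Davison and M.~Austern. Asymptotics of network embeddings learned via subsampling. \emph{J. Mach. Learn. Res.} 24(138), 1--120, 2023.

\bibitem[Davison, Morgan and Ward(2024)]{dmw}
A.~Davison, S.~C. Morgan and O.~G. Ward. Community detection guarantees using embeddings learned by node2vec. \emph{NeurIPS} 37, 2024. arXiv:2310.17712.

\bibitem[Ge et~al.(2017)]{ge}
R.~Ge, C.~Jin and Y.~Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. \emph{ICML}, 2017.

\bibitem[Grover and Leskovec(2016)]{grover}
A.~Grover and J.~Leskovec. node2vec: scalable feature learning for networks. \emph{KDD}, 855--864, 2016.

\bibitem[Gu\'edon and Vershynin(2016)]{guedon}
O.~Gu\'edon and R.~Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165, 1025--1049, 2016.

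\bibitem[Harker and Bhaskara(2024)]{harker}
C.~Harker and A.~Bhaskara. Convergence guarantees for the DeepWalk embedding on block models. arXiv:2410.20248, 2024.

\bibitem[Holland et~al.(1983)]{holland}
P.~W. Holland, K.~B. Laskey and S.~Leinhardt. Stochastic blockmodels: first steps. \emph{Social Networks} 5, 109--137, 1983.

\bibitem[Karrer and Newman(2011)]{karrer}
B.~Karrer and M.~E.~J. Newman. Stochastic blockmodels and community structure in networks. \emph{Phys. Rev. E} 83, 016107, 2011.

\bibitem[Kojaku et~al.(2024)]{kojaku}
S.~Kojaku, F.~Radicchi, Y.-Y. Ahn and S.~Fortunato. Network community detection via neural embeddings. \emph{Nature Communications} 15, 9446, 2024.

\bibitem[Lei and Rinaldo(2015)]{lei}
J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43, 215--237, 2015.

\bibitem[Levy and Goldberg(2014)]{levy}
O.~Levy and Y.~Goldberg. Neural word embedding as implicit matrix factorization. \emph{NeurIPS} 27, 2014.

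\bibitem[Perozzi et~al.(2014)]{perozzi}
B.~Perozzi, R.~Al-Rfou and S.~Skiena. DeepWalk: online learning of social representations. \emph{KDD}, 701--710, 2014.

\bibitem[Qiu et~al.(2018)]{qiu}
J.~Qiu, Y.~Dong, H.~Ma, J.~Li, K.~Wang and J.~Tang. Network embedding as matrix factorization: unifying DeepWalk, LINE, PTE, and node2vec. \emph{WSDM}, 459--467, 2018.

\bibitem[Rietz(1974)]{rietz}
R.~E. Rietz. A proof of the Grothendieck inequality. \emph{Israel J. Math.} 19, 271--276, 1974.

\bibitem[Tu et~al.(2016)]{tu}
S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi and B.~Recht. Low-rank solutions of linear matrix equations via Procrustes flow. \emph{ICML}, 964--973, 2016.

\bibitem[Zhang and Tang(2024)]{zhang}
Y.~Zhang and M.~Tang. A theoretical analysis of DeepWalk and node2vec for exact recovery of community structures in stochastic blockmodels. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 46, 1065--1078, 2024.

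\end{thebibliography}

\newpage
\appendix

\begin{center}
\textbf{\Large Supplemental Materials}
\end{center}

\section{Additional Notation}

We write $\rho=\rho_n$ and $\langle M,N\rangle=\tr(M^TN)$. Up to the end of the proof of Theorem~\ref{thm:gram}, constants depend only on $K$, $R$ and the hyperparameters. We write $f\asymp1$ if $f$ lies between two positive constants, and $x\approx y$ if $x=(1+O(r_n))y$ uniformly over all node indices. The relation $\approx$ is preserved by arbitrary sums of nonnegative terms, and by a bounded number of products, quotients and fixed powers.

We use Bernstein's inequality in the following form \citep[Chapter~2]{blm}. If $Y_1,\dots,Y_m$ are independent, $|Y_i|\le b$ and $\sum_i\operatorname{Var}Y_i\le\tau^2$, then for every $t>0$,
\begin{equation}\label{eq:bernstein}
\mathbb P\Big(\Big|\sum_i(Y_i-\E Y_i)\Big|>2\tau\sqrt t+2bt\Big)\le2e^{-t}.
\end{equation}
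From the same chapter we use the bound $\E\max_{i\le n}|\gamma_i|\le R\sqrt{2\log(2n)}$ for centered Gaussian variables $\gamma_i$ of variance at most $R^2$, which need not be independent.

\section{Proof of Theorems~\ref{thm:gram} and \ref{thm:embed}}

\subsection{Proof overview}

We first estimate the weights $w^\pm_{ij}$, and use the estimates to define $M^*$. Theorem~\ref{thm:gram} then follows from a Taylor expansion of $\Ln$, and Theorem~\ref{thm:embed} from linear algebra. Two short lemmas that do not involve node2vec are proved in Appendix~\ref{app:intermediate}. All scenarios are treated at once.

\subsection{The sampling weights}

Let $\beta(x,z)=q^{-1}+(1-q^{-1})\rho_*W(x,z)$, which lies between $1$ and $q^{-1}$. For a function $f$ of two labels, and with $z$ distributed as $\lambda_1$, set
\[
Sf(y)=\E_z\big[W(z,y)f(z,y)\big],\qquad Tf(x,y)=\E_z\big[W(z,y)\beta(x,z)f(z,y)\big].
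\]
If $f\asymp1$, then $Sf\asymp1$ and $Tf\asymp1$.

\begin{lemma}\label{lem:sums}
Let $f\asymp1$ and $f_0\asymp1$ be deterministic functions of two labels and of one label respectively. With high probability, for all $i\ne j$,
\begin{gather*}
\sum_vA_{jv}B_{iv}f(\lambda_v,\lambda_j)\approx n\rho\,Tf(\lambda_i,\lambda_j),\\
\sum_vA_{jv}f(\lambda_v,\lambda_j)\approx n\rho\,Sf(\lambda_j),\qquad\sum_vf_0(\lambda_v)\approx n\,\E f_0.
\end{gather*}
\end{lemma}

\begin{proof}
Condition on $\lambda_i$ and $\lambda_j$. The terms $v\in\{i,j\}$ of the first sum contribute $O(1)$. The others are functions of the independent triples $(\lambda_v,A_{iv},A_{jv})$. Each is $O(1)$, has variance $O(\rho)$, and has mean
\[
\rho\,\E_z\Big[W(z,\lambda_j)\big\{q^{-1}+(1-q^{-1})\rho W(\lambda_i,z)\big\}f(z,\lambda_j)\Big]\approx\rho\,Tf(\lambda_i,\lambda_j).
\]
By \eqref{eq:bernstein} with $t=3\log n$, the sum is within $O(\sqrt{n\rho\log n})=O(n\rho r_n)$ of its mean, except with probability $2n^{-3}$. Take a union bound over $i,j$. The second estimate is the same argument with $B_{iv}=1$, and the third is immediate from \eqref{eq:bernstein}.
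\end{proof}

Define the deterministic functions
\begin{gather}
D=S1,\qquad h_1=1/\E D,\qquad h_{t+1}(y,x)=T\Big(\frac{h_t}{T1}\Big)(x,y)\quad(1\le t<k),\label{eq:recursion}\\
\nu=D^\alpha/\E[D^\alpha],\qquad g=Sh_1+\sum_{t=1}^kSh_t,\notag\\
\fP(x,y)=\sum_{t=1}^k\big\{h_t(x,y)+h_t(y,x)\big\},\qquad\fN(x,y)=l\big\{g(x)\nu(y)+g(y)\nu(x)\big\}.\notag
\end{gather}
All of them are $\asymp1$.

\begin{proposition}\label{prop:weights}
With high probability, for all $i\ne j$,
\[
\deg(j)\approx n\rho D(\lambda_j),\qquad n^2w^+_{ij}\approx\rho^{-1}A_{ij}\fP(\lambda_i,\lambda_j),\qquad n^2w^-_{ij}\approx\fN(\lambda_i,\lambda_j).
\]
\end{proposition}

\begin{proof}
Work on the event that Lemma~\ref{lem:sums} holds for $f\in\{1,h_t,h_t/T1:t\le k\}$ and $f_0\in\{D,D^\alpha\}$. Then
\[
\deg(j)\approx n\rho D(\lambda_j),\qquad\sum_j\deg(j)\approx n^2\rho\,\E D,\qquad Z_{ij}\approx n\rho\,T1(\lambda_i,\lambda_j).
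\]
A negative draw made at $i$ therefore selects $j\ne i$ with probability $\approx\nu(\lambda_j)/n$, whether or not $i$ is excluded. We claim that
\[
\mu_t(i,j):=\Pn(X_{t-1}=i,\,X_t=j)\approx\frac{A_{ij}}{n^2\rho}\,h_t(\lambda_i,\lambda_j).
\]
This holds for $t=1$ because the first edge is uniform. If it holds for $t$, then
\[
\mu_{t+1}(j,i)=A_{ji}\sum_{v:A_{jv}=1}\mu_t(v,j)\frac{B_{vi}}{Z_{vj}}
\approx\frac{A_{ji}}{n^2\rho}\cdot\frac1{n\rho}\sum_vA_{jv}B_{iv}\,\frac{h_t}{T1}(\lambda_v,\lambda_j)
\approx\frac{A_{ji}}{n^2\rho}\,h_{t+1}(\lambda_j,\lambda_i),
\]
which proves the claim. Summing over $i$ gives $\Pn(X_t=j)\approx Sh_t(\lambda_j)/n$ for $t\ge1$, and $X_0$ has the law of $X_1$. Hence the stated formulas hold with $w^\pm_{ij}$ replaced by the expected numbers of positive and negative samples equal to $\{i,j\}$.

It remains to discount repetitions. List the positive samples, or the negative samples, in the order they are drawn. Let $\mathcal A_m$ be the event that the $m$th equals $\{i,j\}$. Given everything drawn earlier, a new transition or negative draw lands in $\{i,j\}$ with probability $O(1/(n\rho))$. Thus $\Pn(\mathcal A_m\cap\mathcal A_{m'})=O(r_n)\Pn(\mathcal A_m)$ for $m<m'$. There are boundedly many samples, so Bonferroni's inequalities give $\Pn(\bigcup_m\mathcal A_m)\approx\sum_m\Pn(\mathcal A_m)$.
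\end{proof}

\subsection{The limiting matrix}\label{app:limit}

There are symmetric $\kappa\times\kappa$ matrices $F^\pm$ with entries $\asymp1$ such that, for labels $x=(a,\theta)$ and $y=(b,\theta')$,
\begin{equation}\label{eq:blocks}
W(x,y)\fP(x,y)=\theta\theta'F^+_{ab},\qquad\fN(x,y)=\theta\theta'F^-_{ab}.
\end{equation}
In an SBM this is a definition. For the DCSBM, note that whenever $\beta$ is constant, \eqref{eq:recursion} gives $h_t=1/\E D$ for all $t$. In that case
\begin{equation}\label{eq:constant}
\fP=2k/\E D,\qquad g=(k+1)D/\E D,\qquad\text{where }D(x)=\theta\,\E[\theta_1]\,\widetilde P_a.
\end{equation}
In the DCSBM scenarios $\beta$ is constant and $\nu=D/\E D$, so \eqref{eq:blocks} follows. The law of $\theta_1$ affects $F^\pm$ only through a common scalar factor.

Let $M^*$ minimize the strictly convex and coercive function
\[
\mathcal R(M)=\sum_{a,b}\pi_a\pi_b\big\{F^+_{ab}\,\phi(-M_{ab})+F^-_{ab}\,\phi(M_{ab})\big\}
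\]
over all $\kappa\times\kappa$ matrices, or over positive semidefinite ones in the constrained case. Put
\[
\Gamma_{ab}=F^-_{ab}\,\sigma(M^*_{ab})-F^+_{ab}\,\sigma(-M^*_{ab}).
\]
In the unconstrained case $\Gamma=0$ and $M^*_{ab}=\log(F^+_{ab}/F^-_{ab})$, which with \eqref{eq:constant} gives \eqref{eq:explicit}. In both cases
\begin{equation}\label{eq:kkt}
\Gamma\succeq0,\qquad\sum_{a,b}\pi_a\pi_b\Gamma_{ab}M^*_{ab}=0,
\end{equation}
as we see by differentiating $\mathcal R$ at $t=0$ along $M^*+t\xi\xi^T$ (for $t\ge0$ and $\xi\in\R^\kappa$) and along $(1+t)M^*$.

Let $R_0$ be the least number for which $M^*=U_0V_0^T$, where $U_0,V_0$ have $\operatorname{rk}(M^*)$ columns and rows of norm at most $R_0$. In the constrained case we require $U_0=V_0$.

\subsection{Convergence of the gram matrices}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
Let $\bar M_{ij}=M^*_{c(i),c(j)}$ and $\Delta=U^*(V^*)^T-\bar M$. Repeating the rows of $U_0,V_0$ and adding zero columns shows that $\bar M$ is the product of a feasible pair. Hence $\Ln(\bar M+\Delta)\le\Ln(\bar M)$.

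The entries of $\bar M$ and $\bar M+\Delta$ lie in $[-R^2,R^2]$, where $\phi''$ is bounded below by a positive constant. Also $n^2w^-_{ij}\asymp1$ by Proposition~\ref{prop:weights}. Apply convexity to the terms of \eqref{eq:loss} weighted by $w^+$, and Taylor's theorem to those weighted by $w^-$. For a constant $c_0>0$ this gives
\begin{equation}\label{eq:taylor}
0\ge n^2\big\{\Ln(\bar M+\Delta)-\Ln(\bar M)\big\}\ge\langle G,\Delta\rangle+c_0\sum_{i\ne j}\Delta_{ij}^2,
\end{equation}
where $G_{ii}=0$ and $G_{ij}=n^2w^-_{ij}\sigma(\bar M_{ij})-n^2w^+_{ij}\sigma(-\bar M_{ij})$. Since $\sum_i\Delta_{ii}^2=O(n)$, it suffices to prove that $\langle G,\Delta\rangle\ge-O(n^2r_n)$.

Write $G=\bar\Gamma-\Xi+H$, where
\[
\bar\Gamma_{ij}=\theta_i\theta_j\Gamma_{c(i),c(j)},\qquad
\Xi_{ij}=\big(\rho^{-1}A_{ij}-W(\lambda_i,\lambda_j)\big)\fP(\lambda_i,\lambda_j)\,\sigma(-\bar M_{ij})\,1[i\ne j].
\]
We bound the three contributions in turn.

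\emph{The remainder $H$.} By Proposition~\ref{prop:weights} and \eqref{eq:blocks}, $|H_{ij}|=O(r_n)(1+\rho^{-1}A_{ij})$ for $i\ne j$, and $H_{ii}=O(1)$. The degrees are $O(n\rho)$ and $|\Delta_{ij}|\le2R^2$, so $|\langle H,\Delta\rangle|=O(n^2r_n)$.

\emph{The noise $\Xi$.} The matrix $\Delta$ is a difference of two products whose factors have rows of norm at most $R$. Lemma~\ref{lem:noise} gives $|\langle\Xi,\Delta\rangle|=O(n^2r_n)$ with high probability.

\emph{The main term $\bar\Gamma$.} This is zero in the unconstrained case. In the constrained case $\bar\Gamma$, $\bar M$ and $U^*(U^*)^T$ are positive semidefinite, so
\[
\langle\bar\Gamma,\Delta\rangle\ge-\langle\bar\Gamma,\bar M\rangle\qquad\text{and}\qquad\langle\bar\Gamma,\bar M\rangle\ge0.
\]
By \eqref{eq:kkt}, $\E[\bar\Gamma_{ij}\bar M_{ij}]=0$ for $i\ne j$, and therefore $\E\langle\bar\Gamma,\bar M\rangle=O(n)$. By Markov's inequality, $\langle\bar\Gamma,\bar M\rangle\le n\log n\le n^2r_n$ with high probability.

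None of these constants or failure probabilities involves $d$, $\kappa$ or $\pi$, and $P$ enters them only through $K$.
\end{proof}

\subsection{Convergence of the embedding vectors}\label{app:vectors}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Let $\Lambda=\operatorname{diag}(\pi)$, and take a compact singular value decomposition $\Lambda^{1/2}M^*\Lambda^{1/2}=Q_1\Sigma Q_2^T$. The matrices $\tilde U=\Lambda^{-1/2}Q_1\Sigma^{1/2}$ and $\tilde V=\Lambda^{-1/2}Q_2\Sigma^{1/2}$ satisfy
\[
\tilde U\tilde V^T=M^*,\qquad\tilde U^T\Lambda\tilde U=\tilde V^T\Lambda\tilde V=\Sigma.
\]
As $\tilde V$ has full column rank, two rows of $\tilde U$ agree exactly when the same rows of $M^*$ agree. Let $\tilde u_a,\tilde v_a$ be the rows of $\tilde U,\tilde V$, padded with zeros to length $d$. Let $\bar U,\bar V$ have rows $\tilde u_{c(i)},\tilde v_{c(i)}$.

The matrix $\bar U^T\bar U-\bar V^T\bar V$ is a sum of $n$ independent, centered, bounded matrices. Its squared Frobenius norm thus has mean $O(n)$, and is at most $n^2r_n$ with high probability. Lemma~\ref{lem:procrustes}(a) and Theorem~\ref{thm:gram} now give $\|UU^T-\bar U\bar U^T\|_F^2=O(n^2r_n)$.

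With high probability $|\mathcal C_a|\ge n\pi_a/2$ for every $a$. If $d=\operatorname{rk}(M^*)$, it follows that $\bar U^T\bar U\succeq n\Sigma/2$. The two bounds on $e_n$ now follow from the two bounds in Lemma~\ref{lem:procrustes}(b).
\end{proof}

\section{Proof of Theorem~\ref{thm:kmeans} and Proposition~\ref{prop:planted}}

\subsection{Guarantees for community detection}

\begin{proof}[Proof of Theorem~\ref{thm:kmeans}]
Let $Q$ attain $e_n$, and put $y_a=\tilde u_aQ$. The centers $y_a$ with the true assignment have cost $ne_n$, so the computed solution $(x,\hat c)$ has cost at most $(1+\epsilon)ne_n$. Consequently
\[
\sum_i\|x_{\hat c(i)}-y_{c(i)}\|_2^2\le2(1+\epsilon)ne_n+2ne_n.
\]
Call $i$ good if $\|x_{\hat c(i)}-y_{c(i)}\|_2<\delta/2$. At most $(16+8\epsilon)ne_n/\delta^2=o_p(n)$ nodes are not good. With high probability $|\mathcal C_a|\ge n\pi_a/2$ for all $a$, and every community contains a good node.

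The $\kappa$ disjoint open balls of radius $\delta/2$ around the $y_a$ then each contain a computed center, and hence exactly one. This defines a permutation under which every good node is labeled correctly. Both bounds follow.
\end{proof}

\subsection{The planted partition model}

\begin{proof}[Proof of Proposition~\ref{prop:planted}]
By \eqref{eq:recursion}, $m_t(a,b)=\kappa^{-2}P_{ab}h_t(a,b)$ is the law at time $t$ of a Markov chain that moves from $(a,b)$ to $(b,e)$ with probability proportional to $P_{be}\beta(a,e)$. By symmetry $Sh_t=\nu=1$. Thus every entry of $F^-$ is $2l(k+1)$, while the entries of $F^+=2\kappa^2\sum_tm_t$ average to $2k$.

We first show that $F^+_{11}-F^+_{12}$ has the sign of $\tilde p-\tilde q$. Put $\omega=\tilde p/\tilde q$ and $\gamma=\beta(1,1)/\beta(1,2)$. From an equal pair and from an unequal pair, the chain moves to an equal pair with respective probabilities
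\[
s_1=\frac{\omega\gamma}{\omega\gamma+\kappa-1},\qquad s_0=\frac{\omega}{\omega+\gamma+\kappa-2}.
\]
Hence $z_t=\sum_am_t(a,a)-1/\kappa$ satisfies $z_{t+1}=z'+\zeta z_t$, where $\zeta=s_1-s_0\in(-1,1)$ and $z'=(s_1+(\kappa-1)s_0-1)/\kappa$. For fixed $\gamma$, both $z_1$ and $z'$ increase strictly in $\omega$ and vanish at $\omega=1$. Every partial sum of $\sum_j\zeta^j$ is positive, so $\sum_{t\le k}z_t$ has the sign of $\omega-1$. This sum is a positive multiple of $F^+_{11}-F^+_{12}$.

By symmetry and uniqueness, $M^*=xI+yJ$ and $\Gamma=x'I+y'J$, where $J$ is the all-ones matrix. The factors in Appendix~\ref{app:vectors} satisfy $\tilde U\tilde U^T=\tilde V\tilde V^T=((M^*)^2)^{1/2}$, whose diagonal entries are at most $|x|+|y|$, and they coincide when $M^*\succeq0$. To bound $R_0$ it is therefore enough to bound the entries of $M^*$.

In the unconstrained case these entries are $\log(F^+_{ab}/F^-_{ab})=O(1)$. The eigenvalue $x$ is nonzero if $\tilde p\ne\tilde q$. The remaining eigenvalue $x+\kappa y$ is at most $\kappa\log\frac{k}{l(k+1)}<0$ by Jensen's inequality.

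In the constrained case, $M^*=0$ if and only if $\nabla\mathcal R(0)\succeq0$. This says that $F^--F^+\succeq0$, which is equivalent to $F^+_{11}\le F^+_{12}$, and so to $\tilde p\le\tilde q$. Suppose $M^*\ne0$. Since $\mathcal R(tJ)$ increases for $t\ge0$, we have $x>0$, and the rows are distinct. By \eqref{eq:kkt}, $x'=0$ and $(x+\kappa y)y'=0$. If $y'=0$, then $M^*$ is the unconstrained solution. Otherwise $y<0$, so $\Gamma_{11}=\Gamma_{12}\le F^-_{11}/2$. This rearranges to $\sigma(-M^*_{11})\ge F^-_{11}/(2F^-_{11}+2F^+_{11})$, which bounds $M^*_{11}$ and hence every entry.
\end{proof}

\section{Intermediate results}\label{app:intermediate}

\subsection{A concentration inequality}

\begin{lemma}\label{lem:noise}
Let $\Xi_{ii}=0$ and $\Xi_{ij}=(\rho^{-1}A_{ij}-W(\lambda_i,\lambda_j))f(\lambda_i,\lambda_j)$ for $i\ne j$, where $f$ is deterministic, symmetric and $O(1)$. With high probability, $|\langle\Xi,UV^T\rangle|=O(n^2r_n)$ simultaneously for all $d$ and all $U,V\in\R^{n\times d}$ with rows of norm at most $R$.
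\end{lemma}

\begin{proof}
Condition on the labels. For $x,y\in\{\pm1\}^n$, the quantity $x^T\Xi y=\sum_{i<j}\Xi_{ij}(x_iy_j+x_jy_i)$ is a sum of independent centered terms, each of size $O(1/\rho)$ and variance $O(1/\rho)$. Apply \eqref{eq:bernstein} with $t=2n$ and take a union bound. With probability at least $1-2(4/e^2)^n$,
\[
N:=\max_{x,y\in\{\pm1\}^n}|x^T\Xi y|=O\big(n^2/\sqrt{n\rho}\big).
\]
By bilinearity, $|x^T\Xi y|\le N\|x\|_\infty\|y\|_\infty$ for all $x,y\in\R^n$.

Now fix the graph and $U,V$, and let $\xi$ be a standard Gaussian vector in $\R^d$. Put $x_i=\langle u_i,\xi\rangle$ and $y_j=\|v_j\|_2\sgn\langle v_j,\xi\rangle$. Splitting $u_i$ into its components parallel and orthogonal to $v_j$ shows that $\E_\xi[x_iy_j]=\E|\xi_1|\cdot\langle u_i,v_j\rangle$. Therefore
\[
\E|\xi_1|\cdot|\langle\Xi,UV^T\rangle|=\big|\E_\xi[x^T\Xi y]\big|\le NR\,\E_\xi\|x\|_\infty\le NR^2\sqrt{2\log(2n)}=O(n^2r_n).\qedhere
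\]
\end{proof}

\subsection{Matrix algebra}

\begin{lemma}\label{lem:procrustes}
Let $U,V,\bar U,\bar V\in\R^{n\times d}$, and put $\eta=\|UU^T-\bar U\bar U^T\|_F^2$.
\begin{enumerate}[label=(\alph*)]
\item If $U^TU=V^TV$, then $\eta\le2\|UV^T-\bar U\bar V^T\|_F^2+\|\bar U^T\bar U-\bar V^T\bar V\|_F^2$.
\item There is $Q\in O(d)$ with $\lambda_{\min}(\bar U^T\bar U)\,\|U-\bar UQ\|_F^2\le2\eta$ and $\|U-\bar UQ\|_F^4\le2d\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the identity below, which is checked by expanding the squares:
\begin{multline*}
\eta+\|VV^T-\bar V\bar V^T\|_F^2+2\|U^T\bar U-V^T\bar V\|_F^2\\
=2\|UV^T-\bar U\bar V^T\|_F^2+\|U^TU-V^TV\|_F^2+\|\bar U^T\bar U-\bar V^T\bar V\|_F^2.
\end{multline*}

For (b), use the polar decomposition of $U^T\bar U$ to choose $Q$ such that, with $Y=\bar UQ$, the matrix $U^TY$ is symmetric and positive semidefinite. Let $Y_\pm=U\pm Y$. Then $2(UU^T-YY^T)=Y_-Y_+^T+Y_+Y_-^T$, and $Y_-^TY_+=U^TU-Y^TY$ is symmetric. Hence
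\[
2\eta=\langle Y_-^TY_-,\,Y_+^TY_+\rangle+\tr\big((Y_-^TY_+)^2\big)\ge\langle Y_-^TY_-,\,Y_+^TY_+\rangle.
\]
The first bound follows from $Y_+^TY_+\succeq Y^TY$. The second follows from $Y_+^TY_+\succeq Y_-^TY_-$ and $\|Y_-^TY_-\|_F^2\ge\|Y_-\|_F^4/d$.
\end{proof}

\end{document}
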